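# A Dual Simplex Algorithm with Expected Running Time $O(d^{1+\varepsilon}n)+2^{O(d^{1+\varepsilon})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finschi's pivot form of the algorithm of Matoušek, Sharir, and Welzl solves every linear program with $d$ variables and $n$ constraints with an expected number of $e^{4\sqrt{d\ln(n-d+1)}}\cdot O(dn)$ arithmetic operations. When $n$ is large compared with $d$, the best known bound for any algorithm is $O(d^2n)$, obtained by Clarkson in 1988. For every fixed $\varepsilon>0$ we give a randomized dual simplex algorithm that needs $O(d^{1+\varepsilon}n)+2^{O(d^{1+\varepsilon})}$ operations in expectation. The program may be degenerate, infeasible, or unbounded, and the bound does not depend on its coefficients. The improvement applies for $n\ge 2^{Cd^{1+\varepsilon}}$, where $C$ depends only on $\varepsilon$. In this range the running time is within a factor $O(d^\varepsilon)$ of the time needed to read the input.

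## 1 Introduction

We consider the problem

$$\max c^Tx\ \text{ subject to }\ Ax\le b,\ x\ge0,\tag{LP}$$

where $A$ is a real $m\times d$ matrix with $m,d\ge1$, so there are $n=m+d$ constraints. Time is measured on a real random access machine. Addition, subtraction, multiplication, division, comparison, and drawing a random bit each take one step. Roots and rounding are not available.

Megiddo [18] showed that (LP) can be solved in time linear in $n$ for fixed $d$. The coefficient of $n$ is doubly exponential in $d$ for his algorithm, and it is $O(d!)$ for Seidel's randomized algorithm [20]. Kalai [12] and Matoušek, Sharir, and Welzl [17] obtained subexponential bounds, and Hansen and Zwick [9] later improved Kalai's pivot rule. Finschi [6] turned the algorithm of [17] into a dual simplex method, **MSWPivot**, which needs no assumption on the program. His main theorem bounds its expected running time by $e^{4\sqrt{d\ln(n-d+1)}}\cdot O(dn)$.

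For large $n$, the best bounds come from Clarkson's reduction [4] to programs with $O(d^2)$ constraints. A strongly polynomial algorithm was recently announced by OpenAI [19], and Li, Tang, and Fang [14] lowered its exponent to 50. Inserting these algorithms into Clarkson's reduction gives $O(d^2n+d^{O(1)})$. A better solver for small programs does not affect the term $d^2n$, which arises from about $d$ successive passes over the matrix. Interior point methods can avoid this term [2], but their bounds contain powers of $\log n$ and depend on the precision. We know of no earlier bound that is independent of the coefficients and has leading term $o(d^2)\cdot n$.

We prove in Theorem 11 that, for every fixed $\varepsilon>0$, a dual simplex method solves (LP) in expected time

$$O(d^{1+\varepsilon}n)+2^{O(d^{1+\varepsilon})}.$$

For $n\ge2^{Cd^{1+\varepsilon}}$ this replaces the subexponential factor in Finschi's theorem by $d^\varepsilon$, and it improves Clarkson's bound by a factor $d^{1-\varepsilon}$. We claim no improvement for smaller $n$. The leading term is nearly optimal. If the optimum is unique and has positive coordinates, increasing any one entry of $A$ can cut it off, so an algorithm that never errs must read all $dm$ entries.

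The difficulty is that each pass tests a point which depends on the previous pass. The passes therefore cannot be combined into one matrix product. We instead divide the constraints in advance into groups, so that every pass can skip almost all constraints. Such divisions are familiar from Matoušek's partition theorem [16]. We borrow from it the use of a finite test set and of reweighting, the latter going back to Chazelle and Welzl [3]. Our task is to find the group of a constraint in time $O(d^{1+\varepsilon})$, which is the cost of only $d^\varepsilon$ inner products.

For this we use two ideas from point location. Kane, Lovett, and Moran [13] applied Forster's normalization [7] to that problem. Hopkins, Kane, Lovett, and Mahajan [10] showed that, after this normalization, the large inner products can be handled in a space of lower dimension. Those papers count adaptive linear tests, each of which may cost $d$ operations. We arrange the reduction of dimension recursively, so that the dimensions of all steps add up to almost $d$. Each step is then carried out for many constraints together by rectangular matrix multiplication.

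## 2 The Lexicographic Box and Other Tools

Fix $0<\varepsilon<1$. Constants in $O(\cdot)$ may depend on $\varepsilon$. Put

$$\bar d=d+1,\qquad \delta=\frac1{128\,\bar d^{\,4}}.$$

Row $i$ of (LP) is represented by $a_i=(b_i,-A_i)\in\mathbb R^{\bar d}$. A point $x$ violates it if and only if $\langle a_i,(1,x)\rangle<0$.

Following [6], we define for $W\subseteq\{1,\dots,m\}$ the problem

$$\operatorname{lexmax}\,(c^Tx,x_1,\dots,x_d)\ \text{ subject to }\ A_Wx\le b_W,\quad 0\le x_j\le L^j\ \ (1\le j\le d).\tag*{$LP(W)$}$$

Here $L$ is a symbol for a sufficiently large number, and the sign of a polynomial in $L$ is that of its leading coefficient. A dictionary is *dual feasible* if its basic solution is optimal with respect to its $d$ nonbasic constraints. A suitable corner of the box gives such a dictionary. Appending a row to a dictionary takes time $O(d^2)$ and preserves dual feasibility.

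**Theorem 1 (Finschi [6, Theorems 5 and 13])** *Started at a dual feasible dictionary of $LP(W)$,* **MSWPivot** *performs dual simplex pivots and stops in expected time $e^{4\sqrt{d\ln(|W|+1)}}\cdot O(d(|W|+d))$. It returns either $d+1$ inconsistent constraints or an optimal dictionary. In the second case the coordinates of the unique optimum are polynomials in $L$ of degree at most $d$.*

In particular, every $W$ has a subset $W'$ of at most $\bar d$ rows such that $LP(W')$ and $LP(W)$ are both infeasible or have the same optimum. We call $W'$ a *witness* for $W$.

We need two further results.

**Theorem 2 (Lotti and Romani [15]; see also [11])** *For every $\eta>0$ there is an integer $\rho$ such that a $k\times k$ matrix and a $k\times k^\rho$ matrix can be multiplied with $O(k^{\rho+1+\eta})$ arithmetic operations.*

Hence one $k\times k$ matrix can be applied to $N$ vectors in time $O(Nk^{1+\eta})+k^{O(1)}$.

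**Theorem 3 (Dadush and Ramachandran [5])** *Let $z_1,\dots,z_N$ be nonzero vectors spanning $\mathbb R^k$, let $\mu_1,\dots,\mu_N>0$ have sum $k$, and let $0<\alpha<1$. With a number of arithmetic operations polynomial in $N$ and $\log(1/\alpha)$, one can find one of the following:*

- *a set $T$ with $\sum_{i\in T}\mu_i>\operatorname{rank}\{z_i:i\in T\}$;*
- *numbers $\zeta_i>0$ such that $\|\ell-\mu\|_2\le\alpha$, where $Q=\sum_i\zeta_iz_iz_i^T$ and $\ell_i=\zeta_i\,z_i^TQ^{-1}z_i$.*

A *weighted family* $(Z,\nu)$ is a finite family of vectors, with repetitions allowed, together with positive weights of sum 1.

## 3 Reduction of the Dimension

Given a weighted family $(Z,\nu)$ and a vector $a$, we want to decide for most $z\in Z$ whether $\langle a,z\rangle\ge0$. Work that does not involve $a$ may be expensive, since it will be shared by many vectors. In this section we transfer a part of the problem to a lower dimension.

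### 3.1 Balanced Bases

**Lemma 4 (Balanced Bases)** *Let $(Z,\nu)$ be a weighted family of $N$ nonzero vectors spanning $\mathbb R^\kappa$. In expected time polynomial in $N$, one can find either a subfamily $T$ with $\nu(T)>\operatorname{rank}(T)/\kappa$, or numbers $w_z>0$ and a nonempty list $\mathcal B$ of bases contained in $Z$ such that:*

*(i) For all $B\in\mathcal B$ and $z\in Z$, the coefficients in $w_zz=\sum_{y\in B}\gamma_y\,w_yy$ satisfy $|\gamma_y|\le2\kappa$.*

*(ii) For every $S\subseteq Z$, the average of $|B\cap S|$ over $\mathcal B$ is at most $2\kappa\,\nu(S)+\frac14$.*

**Proof:** Apply Theorem 3 with $\mu=\kappa\nu$ and $\alpha=1/(16N)$. If it returns a set, we are done. Otherwise $\|\ell-\kappa\nu\|_1\le1/16$.

For the analysis only, let $\hat z$ be the unit vector in the direction of $Q^{-1/2}z$. Then $\sum_z\ell_z\hat z\hat z^T=I$ and $\sum_z\ell_z=\kappa$. For $B\subseteq Z$, let $\hat B$ be the matrix with columns $\hat y$, $y\in B$. By the Cauchy–Binet formula,

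$$\pi(B)=\det(\hat B)^2\prod_{y\in B}\ell_y$$

is a probability distribution on the bases, known as volume sampling. The probability that $B$ contains a given set is the corresponding principal minor of $(\zeta_y\,y^TQ^{-1}z)_{y,z\in Z}$. In particular $\Pr[z\in B]=\ell_z$. These minors allow us to draw $B$ element by element in expected polynomial time, without square roots.

The next estimate is as in [1]. By Cramer's rule, $\det(\hat B)^2\|\hat B^{-1}\|_F^2$ is the sum of $\det(\hat C^T\hat C)$ over the subsets $C\subset B$ of size $\kappa-1$. Therefore

$$\mathbb E\,\|\hat B^{-1}\|_F^2\le\Big(\sum_z\ell_z\Big)\sum_{|C|=\kappa-1}\det(\hat C^T\hat C)\prod_{y\in C}\ell_y=\kappa^2 ,$$

because the last sum equals the sum of the principal minors of order $\kappa-1$ of $I$. Call $B$ *good* if $\|\hat B^{-1}\|_F\le2\kappa$. This has probability at least $3/4$. It can be tested without square roots, since $\|\hat B^{-1}\|_F^2=\sum_{y\in B}(y^TQ^{-1}y)(B^{-1}QB^{-T})_{yy}$.

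Draw $s=2^{12}\kappa N$ independent bases, and let $\ell'_z$ be the fraction that contain $z$. Then

$$\mathbb E\|\ell'-\ell\|_1\le\sum_z\sqrt{\ell_z/s}\le\sqrt{\kappa N/s}=1/64 .$$

By Markov's inequality, with probability at least $1/4$ we have $\|\ell'-\ell\|_1\le1/16$ and at least half of the bases are good. Repeat the drawing until this happens, and let $\mathcal B$ list the good bases. The average in (ii) is at most $2\sum_{z\in S}\ell'_z\le2(\kappa\nu(S)+1/8)$, as required.

Write $z=\sum_{y\in B}\beta_{Bzy}\,y$. Condition (i) is the system of inequalities $|\beta_{Bzy}|\,w_z\le2\kappa\,w_y$. Since all listed bases are good, $w_z=1/\|Q^{-1/2}z\|_2$ is a positive solution. In the logarithms of the unknowns this is a system of difference constraints. The Bellman–Ford algorithm, run with products in place of sums, therefore finds a positive solution in polynomial time. ∎

**Lemma 5 (Choice of a Subfamily)** *Let $(Z,\nu)$ be a weighted family of nonzero vectors in $\mathbb R^k$, and let $1\le k'\le k$. In expected time polynomial in $|Z|$ and $k$, one can find a subfamily $T$, of rank $\kappa$ say, for which one of the following holds:*

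*(I) $\kappa\le k'$ and $\nu(T)\ge k'/(4k)$.*

*(II) $\kappa>k'$ and $\nu(T)\ge\kappa/(2k)$, and we have $w$ and $\mathcal B$ as in Lemma 4 for the family $(T,\nu/\nu(T))$ in its span.*

**Proof:** Define the *density* of a subfamily as its weight divided by its rank. A subfamily of weight at least $1/2$ has density at least $1/(2k)$. Apply Lemma 4 to it, in its span and with normalized weights. If the lemma returns a subfamily, that subfamily has larger density and smaller rank, and we apply the lemma again. After at most $k$ applications we obtain a *piece*: a subfamily of density at least $1/(2k)$, together with $w$ and $\mathcal B$.

Start with $Z$. A piece of rank greater than $k'$ gives (II), and a piece of rank between $k'/2$ and $k'$ gives (I). A piece of smaller rank is set aside, and we continue with the remaining vectors. We stop once the pieces set aside have total weight above $1/2$, or their ranks add up to at least $k'/2$. Their union then satisfies (I). ∎

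### 3.2 The Reduction Step

**Lemma 6 (Reduction Step)** *Let $(Z,\nu)$, $k$, and the integer $k'$ be as in Lemma 5. In expected time polynomial in $|Z|$ and $k$, one can randomly choose a subfamily $T$, numbers $w_z>0$, and a $k\times k$ matrix $M$ such that the following holds for every fixed $a\in\mathbb R^k$.*

*(i) From $Ma$ one computes, in time $O(k\log 2k)$, a vector $\tilde a\in\mathbb R^{k'}$ and a* message *of $O(k\log2k)$ bits. The length of the message does not depend on $a$.*

*(ii) From the message, without further access to $a$, one computes in polynomial time vectors $z^-,z^+\in\mathbb R^{k'}$ for all $z\in T$, such that*

$$\langle\tilde a,z^-\rangle\le w_z\langle a,z\rangle\le\langle\tilde a,z^+\rangle .$$

*(iii) Call $z\in T$* settled *if $\langle\tilde a,z^-\rangle\ge0$ or $\langle\tilde a,z^+\rangle<0$. The expected weight of the settled vectors is at least $k'/(32k)$.*

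**Proof:** Take $T$ from Lemma 5. Vectors and matrices are padded with zeros where needed.

In case (I), let the rows of $M$ be a basis of the span of $T$, and let $\tilde a$ consist of the first $k'$ entries of $Ma$. Put $w_z=1$, and let $z^-=z^+$ be the coordinate vector of $z$ in this basis. The message is empty, and all of $T$ is settled.

In case (II), replace each $z\in T$ by $w_zz$ to simplify the notation. Choose $B=\{y_1,\dots,y_\kappa\}$ uniformly from $\mathcal B$, and use these vectors as the rows of $M$. Put $v_j=\langle a,y_j\rangle$ and sort the indices by decreasing $|v_j|$. Let $J$ consist of the first $k'$ indices, let $j^*$ be the last of them, and put $\tau=|v_{j^*}|$. Let $G=8k^2$. For each $j\notin J$, find by binary search an integer $g_j\in[-G,G]$ with

$$|v_j-\tau g_j/G|\le\tau/G .$$

The message consists of $J$, $j^*$, the sign of $v_{j^*}$, and the numbers $g_j$. We set $\tilde a=(v_j)_{j\in J}$. This proves (i).

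For $z=\sum_j\gamma_jy_j\in T$ consider

$$e_z=\sum_{j\in J}\gamma_jv_j+\tau\sum_{j\notin J}\gamma_jg_j/G .$$

By Lemma 4(i), $|e_z-\langle a,z\rangle|\le k\cdot2k\cdot\tau/G=\tau/4$. Once the message is fixed, $\tau=\pm v_{j^*}$ and $e_z$ are known linear functions of $\tilde a$. Let $z^\pm$ be the coefficient vector of $e_z\pm\tau/4$. This proves (ii).

Both $\langle\tilde a,z^-\rangle$ and $\langle\tilde a,z^+\rangle$ differ from $\langle a,z\rangle$ by at most $\tau/2$. So every $z\in T$ with $|\langle a,z\rangle|\ge\tau$ is settled. This includes the case $\tau=0$, in which the three values coincide.

Put $\nu'=\nu/\nu(T)$ and $\phi=k'/(8\kappa)$. Let $\theta$ be the largest number such that the vectors $z\in T$ with $|\langle a,z\rangle|\ge\theta$ have $\nu'$-weight at least $\phi$. The set $S=\{z\in T:|\langle a,z\rangle|>\theta\}$ does not depend on $B$, and $\nu'(S)<\phi$. Lemma 4(ii) gives

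$$\mathbb E|B\cap S|\le k'/4+1/4\le k'/2 .$$

With probability at least $1/2$ we therefore have $|B\cap S|<k'$, and hence $\tau\le\theta$. In that event the settled vectors have weight at least $\phi\,\nu(T)\ge k'/(16k)$. This proves (iii). ∎

## 4 Dividing the Constraints into Groups

### 4.1 The Algorithm Locate

Put

$$\eta=\varepsilon/3,\qquad h=\lceil3/\varepsilon\rceil,\qquad p=\lceil\bar d^{\,1/h}\rceil,\qquad t=\lceil64p\ln(1/\delta)\rceil .$$

Then $\bar d\le p^h\le2^h\bar d$, and we regard $\mathbb R^{\bar d}$ as a subspace of $\mathbb R^{p^h}$.

**Algorithm Locate:**
Input: A level $i\in\{0,\dots,h\}$, a weighted family $(Z,\nu)$ in $\mathbb R^{p^i}$, and $a\in\mathbb R^{p^i}$.
Output: For some $z\in Z$, a mark "nonnegative" or "negative" describing $\langle a,z\rangle$.

1. If $i=0$, take the sign of $a$ as the message, mark all of $Z$, and return.
2. Mark the zero vectors "nonnegative".
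3. Repeat the following $t$ times, stopping early if all of $Z$ is marked.
   - Apply Lemma 6 with $k=p^i$ and $k'=p^{i-1}$ to the unmarked vectors, with normalized weights.
   - Call **Locate** at level $i-1$ for $\tilde a$ and the family of all $z^-,z^+$ with $z\in T$. Both $z^-$ and $z^+$ have weight $\nu(z)/(2\nu(T))$.
   - If $z^-$ was marked "nonnegative", mark $z$ "nonnegative". If $z^+$ was marked "negative", mark $z$ "negative".

**Lemma 7 (Analysis of Locate)** *All marks are correct. For every fixed $a$, the expected weight of the vectors left unmarked is at most $\delta$.*

**Proof:** We use induction on $i$; level 0 is clear. Correctness follows from Lemma 6(ii).

Consider one repetition, condition on everything before it, and normalize the unmarked weight to 1. The settled vectors have expected weight at least $1/(32p)$. By induction, the vectors $z\in T$ for which $z^-$ or $z^+$ stays unmarked have expected weight at most $2\delta$. All other settled vectors receive a mark. Since $\delta\le1/(128p)$, the expected weight that remains unmarked is at most $1-1/(64p)$. After $t$ repetitions it is at most $e^{-t/(64p)}\le\delta$. ∎

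### 4.2 Locating Many Vectors Together

From now on, $Z$ is a nonempty family of $2^{O(d\log\bar d)}$ vectors in $\mathbb R^{\bar d}$.

**Lemma 8 (Simultaneous Execution)** *For any weights $\nu$, one can run* **Locate** *at level $h$ for $N$ given vectors in expected total time $O(d^{1+\varepsilon}N)+2^{O(d^{1+\varepsilon})}$. The result is a partition of these vectors into $2^{O(d^{1+\varepsilon})}$ groups, with one common list of marks for each group. Lemma 7 holds for each of the vectors.*

**Proof:** A single run has at most $t^{h-i+1}$ steps in dimension $p^i$. As $p\le t=O(p\log\bar d)$, the sum of $k^{1+\eta}$ over the dimensions $k$ of all its steps is at most

$$\sum_{i=0}^ht^{h-i+1}p^{i(1+\eta)}\le(h+1)\,t\,(t/p)^h\,p^{h(1+\eta)}=O\big(\bar d^{\,1+\eta+1/h}\log^{h+1}\bar d\big)=O(d^{1+\varepsilon}).\tag{1}$$

In particular, a run has $O(d^{1+\varepsilon})$ steps, and its messages have $O(d^{1+\varepsilon})$ bits in total.

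The state of a run has a private part, consisting of one vector for each active level. Everything else, namely the families, weights, matrices, and marks, depends only on the random choices and the earlier messages.

We keep vectors in a common group as long as their messages agree. For the next step of a group, we make the choices of Lemma 6 once, with fresh random bits. We apply $M$ to the current private vectors of all members by Theorem 2 and compute their messages. We then split the group according to the messages, one bit at a time, and give each nonempty part a copy of the shared state. For each single vector, this process has the same distribution as a run of **Locate**.

A step in dimension $k$ costs $O(k^{1+\eta})$ per member. By (1) these costs add up to $O(d^{1+\varepsilon}N)$. All other work for one step of one group has expected cost polynomial in $|Z|$ and $d$, since no family has more than $2^h|Z|$ vectors. This includes the additive term from Theorem 2. There are only $2^{O(d^{1+\varepsilon})}$ sequences of messages, which bounds both the number of such steps and the number of groups. ∎

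### 4.3 A Bound for Every Test Vector

Lemma 7 controls an average over $Z$. Reweighting turns this into a bound for all $z\in Z$ at once.

**Theorem 9 (Grouping)** *In expected time $O(d^{1+\varepsilon}m)+2^{O(d^{1+\varepsilon})}$ one can partition $a_1,\dots,a_m$ into $2^{O(d^{1+\varepsilon})}$ groups and give each group marks on $Z$ that are correct for all its members. If $u(z)$ is the number of rows whose group leaves $z$ unmarked, then*

$$\mathbb E\,\max_{z\in Z}u(z)\le3\delta m+\bar d^{\,O(1)} .$$

**Proof:** Let $q=\lceil\delta^{-1}\log_2(2|Z|)\rceil$, which is polynomial in $\bar d$. Divide the rows into $q$ blocks of at most $\beta=\lceil m/q\rceil$ rows each. We apply Lemma 8 to the blocks in turn, which takes the stated time.

Let $f_j(z)\in[0,1]$ be the number of rows in block $j$ that leave $z$ unmarked, divided by $\beta$. For block $j$ we use weights proportional to

$$\omega_j(z)=\prod_{i<j}(1+f_i(z)).$$

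By Lemma 7, the expectation of $\sum_z\omega_{j+1}(z)$, given the earlier blocks, is at most $(1+\delta)\sum_z\omega_j(z)$. Put $F=\max_z\sum_jf_j(z)$. Since $1+f\ge2^f$ on $[0,1]$, Jensen's inequality gives

$$2^{\mathbb EF}\le\mathbb E\,2^F\le\mathbb E\sum_z\omega_{q+1}(z)\le|Z|\,e^{\delta q}.$$

Hence $\mathbb EF\le3\delta q$, and $\mathbb E\max_zu(z)=\beta\,\mathbb EF\le3\delta(m+q)$. ∎

## 5 The Pivot Algorithm

### 5.1 Finding the Violated Rows

Draw a sequence $R$ of $r=C_0\bar d^{\,6}$ rows independently and uniformly, where $C_0$ is a sufficiently large integer constant. Consider the pointed cone

$$K=\{\xi\in\mathbb R^{\bar d}:\ \xi\ge0,\ \langle a_i,\xi\rangle\ge0\text{ for all }i\in R\}.$$

Each extreme ray of $K$ is determined by $d$ linearly independent tight inequalities. By trying all choices we compute a set $Z$ containing one generator of each extreme ray. Its size is at most $(r+\bar d)^d=2^{O(d\log\bar d)}$. We apply Theorem 9 to $Z$. If $Z$ is empty, then $LP(R)$ is infeasible and no groups are needed.

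A row is a *candidate* for $z$ unless its group marks $z$ "nonnegative". Let $\Gamma$ be the largest number of candidates of any $z\in Z$, with $\Gamma=0$ if $Z$ is empty.

**Lemma 10 (Violation Search)**

*(i) $\mathbb E\,\Gamma\le5\delta m+\bar d^{\,O(1)}$.*

*(ii) Let $W\supseteq R$, and let $x$ be the optimum of $LP(W)$. All rows violated by $x$ can be listed in time $O(d^3\Gamma)+2^{O(d^{1+\varepsilon})}$.*

**Proof:** (i) Call a vector $z$ *bad* if $\langle a_i,z\rangle<0$ for more than $\delta m$ rows. Fix $d$ positions among the $r+\bar d$ inequalities defining $K$, and condition on the inequalities in these positions. If they are linearly independent, they are tight on at most one nonnegative ray. If this ray is bad, it satisfies the other sampled inequalities with probability at most $(1-\delta)^{r-d}$. So $Z$ contains a bad vector with probability at most

$$(r+\bar d)^d\,e^{-\delta(r-d)}\le\delta,$$

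by the choice of $C_0$. The largest number of rows negative on a single $z\in Z$ therefore has expectation at most $2\delta m$. A candidate for $z$ is either negative on $z$ or counted in $u(z)$, so (i) follows from Theorem 9.

(ii) The vector $\xi=(1,x)$ lies in $K$ for large $L$. We write it as a nonnegative combination of at most $\bar d$ members of $Z$, following the usual proof of Carathéodory's theorem. While $\xi\ne0$, choose $z\in Z$ that is tight in every defining inequality of $K$ in which $\xi$ is tight. Such a $z$ exists, since the smallest face containing $\xi$ has an extreme ray. Subtract from $\xi$ the largest multiple of $z$ that keeps it in $K$. The dimension of the smallest face containing $\xi$ drops, so there are at most $\bar d$ such steps.

The vectors in $Z$ do not depend on $L$. All quantities in this computation are therefore polynomials in $L$ of degree at most $d$, and it takes time $|Z|\,\bar d^{\,O(1)}$.

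A row violated by $x$ is negative on one of the chosen vectors, so it is a candidate for that vector. We collect these at most $\bar d\,\Gamma$ candidates by inspecting the marks of the groups. For each of them we compute the polynomial $\langle a_i,(1,x)\rangle$ in time $O(d^2)$. ∎

### 5.2 Analysis of GroupPivot

The outer loop is Clarkson's [4], except that rows are never removed. The pivots of all rounds therefore form a single dual simplex path for the boxed program.

**Algorithm GroupPivot:**
Input: A program (LP).
Output: The optimum of $LP(\{1,\dots,m\})$, or $d+1$ inconsistent constraints.

1. Compute $R$, $Z$, and the groups as in Section 5.1. Set $W:=R$ and start at a dual feasible corner of the box.
2. Draw $s=\lceil\sqrt m\,\rceil$ rows independently and uniformly, and add them to $W$.
3. Append the new rows to the current dictionary and run **MSWPivot** on $LP(W)$. If it finds inconsistent constraints, return them.
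4. Find the set $V$ of rows violated by the optimum $x$, using Lemma 10. If $V=\emptyset$, return $x$.
5. Set $W:=W\cup V$ and go to step 2.

**Theorem 11 (Analysis of GroupPivot)** *For every fixed $\varepsilon\in(0,1)$ and every real program (LP),* **GroupPivot** *terminates with correct output in expected time*

$$O(d^{1+\varepsilon}n)+2^{O(d^{1+\varepsilon})}.$$

*Within the same bound one decides whether (LP) is infeasible or unbounded, and otherwise obtains an optimal solution.*

**Proof:** Both stopping rules give a correct answer for the boxed program. Step 1 meets the time bound by Theorem 9.

*Number of rounds.* Fix a witness $W^*$ for the set of all rows. Suppose that the optimum $x$ of $LP(W)$ satisfies $W^*$. Then $LP(W^*)$ has an optimum that is lexicographically at least as good as $x$. This optimum satisfies all rows, so it equals $x$, and $V=\emptyset$. Thus every execution of step 5 adds a new member of $W^*$ to $W$. There are at most $d+2$ rounds.

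*Violation searches.* By Lemma 10, all executions of step 4 together take expected time

$$O(d^4\,\mathbb E\Gamma)+2^{O(d^{1+\varepsilon})}=O(m)+2^{O(d^{1+\varepsilon})}.$$

*Size of $W$.* We use the sampling argument of [4, 8]. Fix $W$ at the beginning of a round, and put $V=\emptyset$ if the round detects infeasibility. Draw $s+1$ independent rows $i_1,\dots,i_{s+1}$. Call position $j$ *critical* if $W$ together with the other $s$ rows has an optimum that violates $i_j$. A row in a critical position occurs only once in the sequence, and it belongs to every witness for $W\cup\{i_1,\dots,i_{s+1}\}$. So at most $\bar d$ positions are critical. By symmetry,

$$\mathbb E|V|=m\cdot\Pr[\text{position }s+1\text{ is critical}]\le\frac{\bar d\,m}{s+1}\le\bar d\sqrt m .$$

The final set $W$ therefore has expected size $O(d^6+d^2\sqrt m)$.

*Pivoting.* By Theorem 1, steps 2, 3, and 5 take expected total time $\bar d^{\,O(1)}\sqrt n\,e^{4\sqrt{d\ln n}}$. Since $4\sqrt{d\ln n}\le16d+\frac14\ln n$, this is at most

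$$2^{O(d)}n^{3/4}\le n+2^{O(d)} .$$

*Removing the box.* If the boxed program is infeasible for all large $L$, then so is (LP). Otherwise let $x(L)$ be its optimum. Every feasible point of (LP) lies in the box for large $L$. Hence (LP) is unbounded exactly when the polynomial $c^Tx(L)$ is not constant. If it is constant, then $x(L)$ is optimal for every $L$ at which it is feasible. By Theorem 2 we compute the slack polynomials of all constraints in time $O(d^{1+\varepsilon}n)+\bar d^{\,O(1)}$. Cauchy's bound on their roots gives a suitable value of $L$ in further time $O(dn)$. ∎

## 6 Final Remarks

For fixed $d$ and $n\to\infty$, Theorem 11 and the need to read the input show that the best possible expected number of operations per constraint is $d^{1+o(1)}$. We do not know whether $O(d)$ operations per constraint suffice.

The result concerns the number of arithmetic operations, and we have not analysed the lengths of intermediate numbers. Unlike **MSWPivot**, the algorithm uses the magnitudes of the coefficients, though only to speed up the search for violated rows. It has not been implemented, and the additive term makes it unsuitable for practical use.

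That term comes from the number of test vectors and groups. It remains open whether some $\gamma>0$ allows the bound $O(d^{2-\gamma}n+d^{O(1)})$.

## References

[1] H. Avron, C. Boutsidis: Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* 34, 2013, pp. 1464–1499.

[2] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song: Solving tall dense linear programs in nearly linear time, *Proc. 52nd STOC*, 2020.

[3] B. Chazelle, E. Welzl: Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete Comput. Geom.* 4, 1989, pp. 467–489.

[4] K. L. Clarkson: Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* 42, 1995, pp. 488–499. Preliminary version in *Proc. 29th FOCS*, 1988.

[5] D. Dadush, A. Ramachandran: Strongly polynomial frame scaling to high precision, *Proc. SODA*, 2024.

[6] L. Finschi: *Randomized Pivot Algorithms in Linear Programming*, Institut für Operations Research, ETH Zürich, 1997.

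[7] J. Forster: A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65, 2002, pp. 612–625.

[8] B. Gärtner, E. Welzl: A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.* 25, 2001, pp. 569–590.

[9] T. D. Hansen, U. Zwick: An improved version of the Random-Facet pivoting rule for the simplex algorithm, *Proc. 47th STOC*, 2015.

[10] M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan: Point location and active learning: learning partitions almost optimally, *Proc. 61st FOCS*, 2020.

[11] X. Huang, V. Y. Pan: Fast rectangular matrix multiplication and applications, *J. Complexity* 14, 1998, pp. 257–299.

[12] G. Kalai: A subexponential randomized simplex algorithm, *Proc. 24th STOC*, 1992, pp. 475–482.

[13] D. M. Kane, S. Lovett, S. Moran: Generalized comparison trees for point-location problems, *Proc. 45th ICALP*, 2018.

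[14] Y. Li, J. Tang, C. Fang: Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[15] G. Lotti, F. Romani: On the asymptotic complexity of rectangular matrix multiplication, *Theoret. Comput. Sci.* 23, 1983, pp. 171–185.

[16] J. Matoušek: Efficient partition trees, *Discrete Comput. Geom.* 8, 1992, pp. 315–334.

[17] J. Matoušek, M. Sharir, E. Welzl: A subexponential bound for linear programming, *Algorithmica* 16, 1996, pp. 498–516.

[18] N. Megiddo: Linear programming in linear time when the dimension is fixed, *J. ACM* 31, 1984, pp. 114–127.

[19] OpenAI: *Strongly polynomial linear programming*, preprint, November 24, 2026.

[20] R. Seidel: Small-dimensional linear programming and convex hulls made easy, *Discrete Comput. Geom.* 6, 1991, pp. 423–434.
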